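\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{\mathbb{E}}
\title{A short proof of Johnson's conditional\\ Entropy Power Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Johnson's conditional Entropy Power Inequality
for two dependent real variables with a joint density and finite variances,
under his condition that their scores are nonnegatively correlated along a
path of normal perturbations. By conditioning on the unperturbed sum, we
reduce the argument to the expansion of one square and the scalar
de Bruijn identity.
\end{abstract}

The classical lower bound on the entropy of a sum, stated by Shannon
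\cite{shannon} and proved by Stam \cite{stam} and Blachman \cite{blachman},
is the following.

\begin{theorem} \label{thm:epi}
If $X,Y$ are independent, with densities and finite variances, then
$$ e^{2H(X+Y)} \geq e^{2H(X)} + e^{2H(Y)}. $$
\end{theorem}

Here $H$ is differential entropy in nats (in bits, read $2^{2H}$ for
$e^{2H}$). Takano \cite{takano}, and later Rioul \cite[Section V]{rioul},
gave conditions under which this inequality survives dependence. Johnson
\cite{johnson} showed that if $H(X)$ and $H(Y)$ are replaced by $H(X|Y)$
and $H(Y|X)$, then a sign condition on the correlation of the scores is
enough. His result is Theorem \ref{thm:main} below.

Johnson's proof is two-dimensional. It represents the score of the sum
through the joint score, deduces a version of Stam's inequality involving
the Fisher matrix, and combines this with the multivariate de Bruijn
identity of \cite{suhov}. The matrix entries are then regrouped so that the
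hypothesis can be applied. Madiman, Melbourne and Roberto \cite{mmr}, who
obtain the same conclusion for log-supermodular densities, also work through
the joint score and the Fisher matrix.

None of these steps is needed here, and neither is Theorem \ref{thm:epi}.
As in the work of Stam and Johnson, we follow a monotone quantity along a
normal perturbation, since that is where the hypothesis is stated. However,
our quantity leaves the sum $W = X+Y$ unperturbed. We condition on $W$,
so that $Y = W-X$ and there is only one unknown. Noisy versions of $X$ and
$Y$ are then two measurements of that unknown, and can be merged into one.

Some of the ideas are borrowed. For independent variables, Rioul
\cite[Section VI]{rioul2} recasts Theorem \ref{thm:epi} as an upper bound on
a conditional entropy. Verd\'u and Guo \cite{verdu} prove Theorem
\ref{thm:epi} by comparing estimators in normal noise. The merging of two
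normal measurements is the classical maximum-ratio combining (see
\cite[Proposition 3]{guo}).

Let $X,Y$ be real random variables with a joint density and finite
variances. Throughout, $G$ is a standard normal independent of the other
variables. For a random variable $S$ with density $p_S$, write $v_S$ for its
variance, $\rho_S = p_S'/p_S$ for its score, $J(S) = \ep \rho_S(S)^2$ for
its Fisher information, and $N(S) = e^{2H(S)}/(2\pi e)$ for its entropy
power. The quantities $H(S|W)$ and $J(S|W)$ are the averages over $w$ of the
entropy and Fisher information of $S$ given $W=w$, and
$N(S|W) = e^{2H(S|W)}/(2\pi e)$. Conditioning does not increase entropy, and
normals maximise entropy for a given variance, so
\begin{equation} \label{eq:bounds}
s \leq N(S + \sqrt{s}\,G) \leq v_S + s.
\end{equation}
We use two standard facts about normal noise, Lemmas \ref{lem:score} and
\ref{lem:debruijn}.

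\begin{lemma} \label{lem:score}
If $Z$ is a centred normal of variance $s>0$, independent of $S$, then
$$ \rho_{S+Z}(S+Z) = - \ep ( Z/s \mid S+Z ). $$
\end{lemma}
\begin{proof}
Let $\phi_s$ be the density of $Z$. Then $p_{S+Z}(u) = \ep\,\phi_s(u-S)$ has
derivative $-\ep[(u-S)\phi_s(u-S)]/s$. Divide by $p_{S+Z}(u)$ and apply
Bayes' rule.
\end{proof}

\begin{proposition} \label{prop:fisher}
Let $U = X+Z_1$ and $V = Y+Z_2$, where $Z_1,Z_2$ are centred normals of
variances $f,g>0$, independent of each other and of $(X,Y)$. If
$1/r = 1/f+1/g$, then
$$ J(X + \sqrt{r}\,G \mid W) \geq J(U) + J(V) + 2\,\ep \rho_U(U)\rho_V(V). $$
\end{proposition}
\begin{proof}
Put $\xi = Z_1/f - Z_2/g$, and define the merged measurement $T = X + r\xi$.
Its noise $r\xi$ is normal with variance $r$, so Lemma \ref{lem:score},
applied given $W$, shows that
$$ J(X + \sqrt{r}\,G \mid W) = \ep \eta^2, \qquad \mbox{where }
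\eta = \ep(\xi \mid T,W). $$
The variables $\zeta = Z_1+Z_2$ and $\xi$ are jointly normal and
uncorrelated, so $\zeta$ is independent of $(X,Y,\xi)$. Hence
$\eta = \ep(\xi \mid T,W,\zeta)$. Moreover, $U = T + r\zeta/g$ and
$V = W+\zeta-U$ are functions of $(T,W,\zeta)$, and therefore so are
$$ A = \ep(Z_1/f \mid U) = -\rho_U(U), \qquad
   B = \ep(Z_2/g \mid V) = -\rho_V(V). $$
Since $Z_2$ is independent of $U$, and $Z_1$ is independent of $V$,
$$ \ep\, \eta (A-B) = \ep\, \xi (A-B) = \ep A^2 + \ep B^2. $$
Thus $0 \leq \ep(\eta - (A-B))^2 = \ep\eta^2 - \ep A^2 - \ep B^2 - 2\ep AB$.
\end{proof}

The second standard fact is the scalar de Bruijn identity
\cite{stam,barron}, which we quote in integral form.

\begin{lemma}[de Bruijn] \label{lem:debruijn}
If $S$ has finite variance and finite entropy, then for $s \geq 0$,
$$ \log N(S+\sqrt{s}\,G) = \log N(S) + \int_0^s J(S+\sqrt{u}\,G)\,du. $$
\end{lemma}

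If $H(X|Y) = -\infty$, the inequality we are aiming for says only that
$H(W) \geq H(Y|X) = H(W|X)$, which always holds. The case
$H(Y|X) = -\infty$ is symmetric. So we may take both to be finite. Then
$H(X)$, $H(Y)$ and $H(W)$ are finite, and so is $H(X|W) = H(X,Y)-H(W)$.
Applying Lemma \ref{lem:debruijn} to the law of $X$ given $W=w$, and
averaging over $w$ by Tonelli's theorem, we see that it also holds for
$S=X$ with every term conditioned on $W$.

For $t \geq 0$, define $f(t)$ and $g(t)$ by
\begin{equation} \label{eq:path}
\int_0^{f(t)} \frac{ds}{N(X+\sqrt{s}\,G)}
= \int_0^{g(t)} \frac{ds}{N(Y+\sqrt{s}\,G)} = t,
\end{equation}
and write $(X_t,Y_t)$ for the pair $(U,V)$ with these noise variances. The
integrands are positive and continuous, and by (\ref{eq:bounds}) their
integrals over $[0,\infty)$ diverge. So $f$ and $g$ are continuously
differentiable and increase from $0$ to $\infty$, with
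$$ f' = N(X_t), \qquad g' = N(Y_t). $$
This is the path used by Stam and Blachman.

\begin{condition}[Johnson] \label{cond:scores}
For every $t>0$, $\ep \rho_{X_t}(X_t)\rho_{Y_t}(Y_t) \geq 0$.
\end{condition}

This is exactly the hypothesis used in \cite{johnson}, where the same path
is run at a different speed. There the noise variances start at $0$ and grow
at rates $e^{2H(X_t|Y_t)}$ and $e^{2H(Y_t|X_t)}$. By the chain rule these
rates are in the ratio $N(X_t):N(Y_t)$, so the two integrals in
(\ref{eq:path}) stay equal. The first rate is at least $e^{2H(X|Y)}>0$, so
the whole path is covered.

\begin{theorem}[Johnson] \label{thm:main}
Let $X,Y$ have a joint density and finite variances. Under Condition
\ref{cond:scores},
$$ e^{2H(X+Y)} \geq e^{2H(X|Y)} + e^{2H(Y|X)}. $$
\end{theorem}
\begin{proof}
Define $r(t)$ by $1/r = 1/f+1/g$, with $r(0)=0$, and put
$$ K(t) = \frac{1}{N(X_t)} + \frac{1}{N(Y_t)}, \qquad
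   Q(t) = K(t)\, N(X+\sqrt{r}\,G \mid W). $$
Expanding $H(X,W) = H(X,Y)$ by the chain rule gives
$$ N(X|W)N(W) = N(Y|X)N(X) = N(X|Y)N(Y). $$
Hence $Q(0) = (N(X|Y)+N(Y|X))/N(W)$, and we must show that $Q(0) \leq 1$.

By Lemma \ref{lem:debruijn}, $\log Q$ is absolutely continuous on bounded
intervals of $[0,\infty)$, and $K' = -J(X_t)-J(Y_t)$ almost everywhere.
By Cauchy--Schwarz,
$$ r'K = \left( \frac{r^2}{f^2}f' + \frac{r^2}{g^2}g' \right)
\left( \frac{1}{f'} + \frac{1}{g'} \right)
\geq \left( \frac{r}{f} + \frac{r}{g} \right)^2 = 1. $$
So by Proposition \ref{prop:fisher}, for almost every $t$,
\begin{equation} \label{eq:deriv}
\begin{split}
(\log Q)' &= r' J(X+\sqrt{r}\,G \mid W) - \frac{J(X_t)+J(Y_t)}{K} \\
&\geq \frac{2}{K}\, \ep \rho_{X_t}(X_t)\rho_{Y_t}(Y_t),
\end{split}
\end{equation}
and Condition \ref{cond:scores} makes $Q$ nondecreasing. Finally,
(\ref{eq:bounds}) gives $K \leq 1/f+1/g = 1/r$ and
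$N(X+\sqrt{r}\,G \mid W) \leq N(X+\sqrt{r}\,G) \leq v_X + r$. Therefore
$$ Q(0) \leq Q(t) \leq 1 + v_X/r(t), $$
and $r(t) \to \infty$ as $t \to \infty$.
\end{proof}

Scores have mean zero, so independent variables satisfy Condition
\ref{cond:scores}, and the argument proves Theorem \ref{thm:epi} as well.

Finite variances are implicit in \cite{johnson}, but they are only a
convenience. Theorem \ref{thm:main} remains true if we assume instead that
$X$, $Y$, $(X,Y)$, $W$, $X+G$ and $Y+G$ have finite entropies. Apart from
making entropies finite, the variances entered in just two places.

The first is Lemma \ref{lem:debruijn}. This holds whenever $H(S)$ and
$H(S+G)$ are finite, by results of Gavalakis and Kontoyiannis \cite{gk}
(see also \cite[Theorems 1.1 and 1.2]{egk}). That covers $X$ and $Y$. It
also covers almost every conditional law of $X$ given $W$, because $H(X|W)$
is finite and $H(G) \leq H(X+G \mid W) \leq H(X+G)$.

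The second is the upper bound in (\ref{eq:bounds}). From it we needed only
that $N(S+\sqrt{s}\,G)/s \to 1$ as $s \to \infty$, for $S=X$ and $S=Y$.
Equivalently, we need $H(\varepsilon S+G) \to H(G)$ as
$\varepsilon \downarrow 0$. With $S'$ an independent copy of $S$,
$$ H(\varepsilon S+G) = \ep L_\varepsilon, \qquad
L_\varepsilon = -\log \ep\big( \phi_1(\varepsilon(S-S')+G) \mid S,G \big). $$
For $0 \leq \varepsilon \leq 1$, convexity gives
$(\varepsilon d+z)^2 \leq (d+z)^2+z^2$ for all real $d,z$, so
$0 \leq L_\varepsilon \leq L_1 + G^2/2$. This bound is integrable and
$L_\varepsilon \to -\log\phi_1(G)$, so dominated convergence gives the
required limit.

\end{document}
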